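# How Sparse Can Convex Costs Make a Controller? A Square-Root Law for Sampled Linear Systems in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason to replace the quadratic costs of LQR by general convex ones is to obtain sparse actuation. We determine how much sparsity in time this can give. Consider a stabilizable linear plant of any order, with any number of independent inputs, driven by nondegenerate Gaussian noise and sampled with a small period $h$. Let the costs be even, convex and of at most quadratic growth, with a strongly convex state cost and a coercive control cost. Suppose that the plant is not asymptotically stable, or that control improves on doing nothing by a fixed margin. We prove that the optimal controller acts on at least a fraction $c\sqrt h$ of the samples, and that every norm penalty attains this order. A fixed penalty that is linear along no ray, such as the elastic net, gives a fraction bounded away from zero. In contrast, a fraction $O(h)$ suffices to come within any fixed tolerance of the optimal norm-penalized cost. Convex costs of this class therefore miss the achievable sparsity by an unbounded factor. The proofs require no formula for the value function.

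## I. Introduction

Stochastic control of linear systems is best understood for quadratic costs, where a Riccati equation gives the value function and the optimal feedback is linear. A linear controller acts at every sample. This is a drawback when each firing of a thruster, movement of a valve or transmission of a command has a price.

Signal processing suggests a remedy, since convex penalties such as the $\ell_1$ norm can produce solutions that are as sparse as possible [4]. Hassibi, Hajar and Ghane [1] set out to bring this ability to stochastic control, with sparse control among their goals. Using Bregman divergences, they obtained explicit nonlinear optimal controllers for pairs of costs whose value function is quadratic. The approach has also been developed for $H_\infty$ control [2] and tracking [3].

In [1], the designer picks one cost and the other is then determined. This leaves a more basic question. *If both costs could be chosen freely, and the resulting problem solved exactly, how sparse could the controller be?*

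The closest results are of two kinds.

- For bounded inputs in continuous time, minimizing the $L^1$ norm minimizes the duration of actuation under suitable conditions, both without noise [5] and with it [7]. Such results support the use of $\ell_1$ penalties in sampled designs such as [6].
- For unbounded inputs, a norm penalty leads to singular control. In one dimension the optimal state is reflected at two barriers [8], [9], which suggests that a sampled controller acts on a fraction $\sqrt h$ of the samples. Periodic and event-triggered impulse controllers need only a fraction of order $h$ [12]. In higher dimensions, descriptions of the optimal control as a reflection require additional structure [10], [11].

We know of no earlier bound on the frequency of actuation that covers general plants or general convex penalties. Our contributions are listed below. All assume nondegenerate Gaussian noise, small $h$, and the convexity and growth conditions of Assumption 2. The first three also assume that control is worth using (Assumption 3).

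**Square-Root Law:** The optimal controller acts on at least a fraction $c\sqrt h$ of the samples (Theorem 1). This remains true if both costs are redesigned for each $h$ within fixed bounds.

**Optimality of Norms:** Every norm penalty gives a fraction $\Theta(\sqrt h)$, in every dimension (Theorem 2).

**Classification:** A fixed penalty that is finite near zero and linear along no ray gives a fraction $\Theta(1)$ (Theorem 3). For a single input, this determines the order for every fixed penalty that is finite near zero.

**The Price of Convexity:** For norm penalties, a number of actuations per second that is independent of $h$ achieves the optimal cost to any fixed tolerance (Theorem 4). The optimal controller itself uses order $h^{-1/2}$.

**A Floor for Unstable Plants:** At a fixed sampling period, if all poles are strictly unstable, the fraction has a positive lower bound that does not depend on the costs (Theorem 5).

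## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\partial f$ for the subdifferential, and $t_+=\max(t,0)$. Expectation and probability given $x_0,\dots,x_k$ are $\mathbb E_k$ and $\mathbb P_k$. A standard Gaussian vector is denoted by $\omega$.

Positive constants $c,C$ may change from line to line. They depend only on the data in the assumptions and on any subscripts, never on $h$. The period $h$ is always taken sufficiently small.

### B. Sampled LTI Systems

The plant is

$$x_{k+1}=z_k+w_k,\qquad z_k:=Ax_k+Bu_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and

$$A=I+hF_h,\qquad B=hG_h,\qquad w_k\sim\mathcal N(0,h\Sigma_h)\ \text{i.i.d.} \tag{2}$$

Here $(F_h,G_h,\Sigma_h)\to(F,G,\Sigma)$ as $h\to0$. This covers both Euler and zero-order-hold sampling of $dx=(Fx+Gu)\,dt+\Sigma^{1/2}dW$.

### C. Bregman Divergence

For convex $f$, let $D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$. As observed in [1], if $q$ is even and the noise is symmetric, then $\mathbb E_kD_q(z_k,-w_k)$ equals $q(z_k)$ plus a constant.

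Adding the two divergences between $x$ and $y$ gives the monotonicity inequality

$$(\eta-\eta')^\top(x-y)\ge0,\qquad \eta\in\partial f(x),\quad\eta'\in\partial f(y). \tag{3}$$

We will also use that a convex function with $0\le f\le C(1+|x|^2)$ has subgradients bounded by $C(1+|x|)$.

## III. The Duty Cycle of a Convex-Cost Controller

### A. Problem Statement

**Problem 1.** Over causal controllers for (1), minimize

$$\limsup_{L\to\infty}\frac1L\sum_{k<L}\mathbb E\,\ell_k,\qquad \ell_k:=q(z_k)+r(u_k).$$

Up to a constant, this is the infinite-horizon Bregman problem of [1], with no relation imposed between $q$ and $r$. A penalty $q_0(x_{k+1})$ on the actual state is included by taking $q(z)=\mathbb E[q_0(z+w)-q_0(w)]$.

The controller *acts* at time $k$ if $u_k\ne0$ and *rests* otherwise. We study its steady-state *duty cycle*

$$\rho:=\mathbb P(u_k\ne0).$$

It makes $\rho/h$ actuations per second.

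### B. Assumptions

**Assumption 1.** $\Sigma\succ0$, $G$ has full column rank, and $F-GK$ is Hurwitz for a fixed matrix $K$.

**Assumption 2.** The functions $q:\mathbb R^n\to[0,\infty)$ and $r:\mathbb R^m\to[0,\infty]$ are closed, convex, even and zero at the origin. They may depend on $h$. For a fixed $\Lambda\ge1$, the function $q(z)-|z|^2/(2\Lambda)$ is convex, and

$$q(z)\le\Lambda(1+|z|^2),\qquad r(u)\ge|u|/\Lambda-\Lambda,\qquad r(Kx)\le\Lambda(1+|x|^2).$$

Neither cost needs to be differentiable. For a stable plant one may take $K=0$, so that hard input constraints and exponential costs are allowed.

**Assumption 3.** Either $F$ is not Hurwitz, or $J\le J_0-\delta$ for a fixed $\delta>0$. Here $J$ is the optimal cost and $J_0$ is the cost of $u\equiv0$.

Assumptions 1 and 2 hold throughout. Replacing $x$ by $\Sigma_h^{-1/2}x$, we take $w_k=\sqrt h\,\omega_k$. This changes $\Lambda$ by a bounded factor and replaces $K$ by a convergent family of gains, which we still call $K$. By Lyapunov's theorem, there are an inner-product norm $|\cdot|_*$ and $\alpha>0$ such that, for all small $t$ and $h$,

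$$|(I+t(F_h-G_hK))y|_*\le(1-\alpha t)|y|_*. \tag{4}$$

We also take $h$ small enough that $\|A-I\|\le1/5$.

### C. The Value Function and the Costate

Write $\bar V(z)=\mathbb EV(z+w)$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *There is a convex even function $V$ with $V(0)=0$ such that*

$$V(x)+hJ=\min_u\,[\,hr(u)+p(Ax+Bu)\,],\qquad p:=hq+\bar V, \tag{5}$$

$$J\le C,\qquad c|x|-C\le V(x)\le C(1+|x|^2). \tag{6}$$

*The minimizer $\kappa(x)$ is unique and continuous. It solves Problem 1, and its closed loop is positive Harris recurrent. Every feedback law that has an invariant distribution with cost $J$ equals $\kappa$ almost everywhere. The required smallness of $h$ does not depend on $\Lambda$.*

From now on, $u_k=\kappa(x_k)$ and the loop is in steady state. For a level $v\ge0$, put

$$\Psi_k=(V(x_k)+hJ-v)_+^2 .$$

**Lemma 2.** *We have*

$$\mathbb E_k\Psi_{k+1}\le\Psi_k+h(C_v-c|z_k|^3), \tag{7}$$

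$$\mathbb E|z_k|^3+\mathbb E|x_k|^3+\mathbb E|u_k|\le C, \tag{8}$$

$$\mathbb P(\Psi_k>0\text{ for some }0\le k<N)\le C(1+Nh)/v. \tag{9}$$

The KKT conditions for (5) give a vector $\mu$ such that, with $z=Ax+B\kappa(x)$,

$$\mu\in h\,\partial q(z)+\nabla\bar V(z),\qquad -B^\top\mu\in h\,\partial r(\kappa(x)). \tag{10}$$

Adding the two subgradient inequalities shows that $A^\top\mu\in\partial V(x)$. Hence $\mu=\mu(x):=A^{-\top}\nabla V(x)$ wherever $V$ is differentiable. The state has a density, so we may ignore the remaining null set.

The process $\mu_k=\mu(x_k)$ is the usual costate of convex stochastic control [13]. Since $\mathbb E_k\mu_{k+1}=A^{-\top}\nabla\bar V(z_k)$, relations (2), (6) and (10) give

$$|\mathbb E_k\mu_{k+1}-\mu_k|\le Ch(1+|z_k|). \tag{11}$$

Suppose that the controller acts at a state $x^*$, and let $d=B\kappa(x^*)/|B\kappa(x^*)|$. Applying (3) to $r$ gives

$$s(x):=d^\top\big(\mu(x)-\mu(x^*)\big)\ge0\qquad\text{whenever }\kappa(x)=0. \tag{12}$$

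We call $s$ the *slack*. The idea of the proof is to estimate it in two ways. By (11), it builds up at rate $O(h)$ per sample. On the other hand, an expected rest of $R$ samples will force a slack of order $h^{3/2}R$. Rests can therefore average only $O(h^{-1/2})$ samples per actuation.

### D. The Slack Builds Up Slowly

Consider stopping times $\sigma_1<\tau_1\le\sigma_2<\tau_2\le\cdots$, possibly infinite from some point on, with $u_{\sigma_i}\ne0$ and $\Psi_{\sigma_i}=0$. Call $[\sigma_i,\tau_i)$ a *run*. Let $\chi_k$ indicate that $k$ belongs to a run, and put

$$d_i=\frac{Bu_{\sigma_i}}{|Bu_{\sigma_i}|},\qquad s_i=d_i^\top(\mu_{\tau_i}-\mu_{\sigma_i}).$$

**Lemma 3.** *For every $L\ge1$,*

$$\mathbb E\sum_{i:\,\tau_i\le L}s_i\le C_v\,h\sum_{k<L}\mathbb E\chi_k+C\sqrt L .$$

*Proof.* Sum $d_i^\top(\mu_{k+1}-\mu_k)$ over all runs $i$ and all $k<L$ in run $i$. The result is $\sum_{\tau_i\le L}s_i$ plus the contribution of at most one unfinished run. That contribution is at most $2\max_{k\le L}|\mu_k|$ in magnitude. Its expectation is $O(\sqrt L)$, because $\mathbb E|\mu_k|^2\le C$.

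The current run and its direction are known at time $k$. So (11) bounds the expectation of the whole sum by $Ch\sum_{k<L}\mathbb E[\chi_k(1+|z_k|)]$.

Every run starts with $\Psi=0$, so $\sum_{k<L}\chi_k(\Psi_{k+1}-\Psi_k)\ge0$. These terms are integrable, by induction from (7). Taking expectations and using (7) gives $\sum_{k<L}\mathbb E[\chi_k|z_k|^3]\le C_v\sum_{k<L}\mathbb E\chi_k$, which proves the lemma. ∎

### E. Resting Creates Curvature

Fix $T>0$ and let $N=\lceil T/h\rceil$. The expected length of the coming rest, capped at $N$, is

$$R_k=\sum_{i=1}^N\mathbb P_k(u_{k+1}=\dots=u_{k+i}=0).$$

**Lemma 4.** $\nabla^2\bar V(z_k)\succeq c_T\,hR_kI$.

*Proof.* We use Alexandrov's theorem [17, Ch. 6]. A finite convex function has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a positive semidefinite matrix measure whose absolutely continuous part is the pointwise Hessian. In particular, $\nabla^2\bar V(z)\succeq\mathbb E\nabla^2V(z+w)$.

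On the set $\{\kappa=0\}$, the convex functions $V(x)+hJ$ and $p(Ax)$ agree. Their Taylor expansions therefore agree at almost every density point of this set. Consequently,

$$\nabla^2\bar V(z_k)\succeq\mathbb E_k\Big[\mathbf 1_{\{u_{k+1}=0\}}A^\top\Big(\tfrac h\Lambda I+\nabla^2\bar V(z_{k+1})\Big)A\Big].$$

Iterate $N$ times and use $(A^i)^\top A^i\succeq c_TI$ for $i\le N$. ∎

To turn curvature into slack, we use states from which the controller is unlikely to act next. Let

$$a(z)=\mathbb P(\kappa(z+w)\ne0),\qquad\text{so that}\quad\mathbb E\,a(z_k)=\rho.$$

For a unit vector $\beta$, let $\mathcal B_\beta$ be the unit ball centered at $4\beta$. Put $\varpi=\mathbb P(\omega\in\mathcal B_\beta)$ and $\epsilon_0=\varpi/(2+2e^{12})$. Call $z$ *quiet* if

$$a(z)\le\epsilon_0\qquad\text{and}\qquad|(A-I)z|\le\sqrt h .$$

By Markov's inequality and (8),

$$\mathbb P(z_k\text{ is not quiet})\le C(\rho+h). \tag{13}$$

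Let $z$ be quiet, and define $g=g(\omega)$ by $A(z+\sqrt h\,\omega)=z+\sqrt h\,g$. For $\omega\in\mathcal B_\beta$ we have $|g-\omega|\le2$, and so

$$g^\top\beta\ge1,\qquad|g|\le7. \tag{14}$$

Finally, the density $\varphi$ of $w$ satisfies

$$\varphi\big(\sqrt h(\zeta-g)\big)=\varphi(\sqrt h\,\zeta)\,e^{g^\top\zeta-|g|^2/2}. \tag{15}$$

**Lemma 5.** *Let $d$ and $s$ be as in (12). If $z$ is quiet, then*

$$\mathbb E\big[s(z+w)\mathbf 1_{\{\kappa(z+w)=0\}}\big]\ge c\sqrt h\;d^\top\nabla^2\bar V(z)\,d .$$

*Proof.* The function $H=d^\top\nabla^2\bar V\,d$ is the convolution of $\varphi$ with a nonnegative measure. By (15) and Jensen's inequality, there is a vector $\bar\zeta$ such that

$$H(z+\sqrt h\,g)\ge H(z)\,e^{g^\top\bar\zeta-|g|^2/2}\qquad\text{for all }g .$$

Let $\beta$ be a unit vector along $\bar\zeta$, chosen arbitrarily if $\bar\zeta=0$.

Put $x=z+\sqrt h\,\omega$ and $x'=x-\sqrt hA^{-1}d$. Since $|A^{-1}d|\le2$, shifting $\omega\in\mathcal B_\beta$ by $A^{-1}d$ changes its density by a factor of at most $e^{12}$. Hence the event

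$$\{\omega\in\mathcal B_\beta,\ \kappa(x)=\kappa(x')=0\}$$

has probability at least $\varpi-(1+e^{12})\epsilon_0=\varpi/2$. On this event, $s(x')\ge0$. Using (10), then (3) for $q$, and then (14), we obtain

$$
\begin{aligned}
s(x)&\ge d^\top\big(\mu(x)-\mu(x')\big)\ge d^\top\big(\nabla\bar V(Ax)-\nabla\bar V(Ax')\big)\\
&=\sqrt h\int_0^1H\big(z+\sqrt h(g-td)\big)\,dt\ \ge\ e^{-32}\sqrt h\,H(z).
\end{aligned}
$$

Outside this event, the quantity being averaged is nonnegative by (12). ∎

### F. The Square-Root Law

Assumption 3 is used only through the next lemma, which is proved in the Appendix.

**Lemma 6.** *Under Assumption 3, there are $T,\epsilon>0$, independent of $h$, such that $\mathbb P\big(h\sum_{k<N}|u_k|>\epsilon\big)\ge\epsilon$ for $N=\lceil T/h\rceil$.*

Fix these constants. Let $\mathcal G_t$ be the event that, over the window $t-N<k\le t$, we have $h\sum_k|u_k|>\epsilon$ and every $\Psi_k$ vanishes. By (9), we can fix $v$ so that

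$$\mathbb P(\mathcal G_t)\ge\epsilon/2. \tag{16}$$

We can now combine the estimates.

**Theorem 1 (Square-Root Law).** *Under Assumptions 1–3, there are $c,h_0>0$ such that the optimal controller for Problem 1 satisfies*

$$\rho\ge c\sqrt h\qquad\text{for all }h\le h_0 .$$

*The constants depend only on the plant family, $K$, $\Lambda$ and $\delta$.*

*Proof.* Start a run at each time $k$ when no run is in progress, $u_k\neq0$ and $\Psi_k=0$. End it at the first later time $\tau$ such that $z_{\tau-1}$ is quiet and $u_\tau=0$. Let $\chi'_k=\chi_k\mathbf 1_{\{z_k\text{ quiet}\}}$.

*Runs are short.* If $\chi_k=1$, then $z_k$ is not quiet, or $u_{k+1}\ne0$, or $k$ is the last step of a run. There are no more runs than actuations. By (13),

$$\sum_{k<L}\mathbb E\chi_k\le CL(\rho+h). \tag{17}$$

*Rests require slack.* A run ends at $k+1$ exactly when $\chi'_k=1$ and $u_{k+1}=0$. Conditioning at time $k$ and applying Lemmas 4 and 5 gives

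$$\mathbb E\sum_{\tau_i\le L}s_i\ge c\,h^{3/2}\sum_{k<L}\mathbb E[\chi'_kR_k].$$

Together with Lemma 3 and (17), this yields

$$\limsup_{L\to\infty}\frac1L\sum_{k<L}\mathbb E[\chi'_kR_k]\le Ch^{-1/2}(\rho+h). \tag{18}$$

*Runs and the rests after them cover a fixed fraction of time.* On $\mathcal G_t$, let $j\le t$ be the last time at which the controller acts. Then $j>t-N$ and $\chi_j=1$. Either $\chi_t=1$, or the run containing $j$ ends at a time $k+1\in(j,t]$. In the second case, $\chi'_k=1$ and $u_{k+1}=\dots=u_t=0$. Therefore

$$\mathbf 1_{\mathcal G_t}\le\chi_t+\sum_{i=1}^N\chi'_{t-i}\,\mathbf 1_{\{u_{t-i+1}=\dots=u_t=0\}} .$$

Take expectations, average over $N\le t<L$, and let $L\to\infty$. By (16)–(18),

$$\epsilon/2\le C(1+h^{-1/2})(\rho+h).$$

Thus $\rho\ge c\sqrt h-h$, which proves the theorem for small $h$. ∎

### G. Discussion

Apart from the a priori bounds, the control cost enters the argument only through the monotonicity (12). This is why no choice of its shape can improve the exponent. A fixed charge per actuation escapes the argument because it is not convex.

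Theorem 1 concerns sparsity in time. It does not say how many actuators are used at an active sample. Some dependence of $c$ on $\Lambda$ is necessary, as the integrator in Section V-C shows.

## IV. Designing the Cost Functions

We now ask which control costs attain the bound of Theorem 1. The proofs are in the Appendix.

### A. Selecting a Norm

**Theorem 2.** *Under Assumptions 1 and 2, if $r$ is a norm, then $\rho\le C\sqrt h$ for small $h$. If Assumption 3 also holds, then $\rho=\Theta(\sqrt h)$.*

### B. Selecting Other Convex Costs

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $r$ is independent of $h$ and finite near the origin, and that there is no $u\neq0$ for which $t\mapsto r(tu)$ is linear on $[0,\infty)$. Then $\rho\ge c_r>0$ for small $h$.*

For a scalar input, evenness leaves only two cases.

**Corollary 1.** *Let $m=1$, let Assumptions 1–3 hold, and let $r$ be independent of $h$ and finite near the origin. Then $\rho=\Theta(\sqrt h)$ if $r(u)=\lambda|u|$ for some $\lambda>0$, and $\rho=\Theta(1)$ otherwise.*

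### C. Comparison with Periodic Actuation

The frequent actions of the optimal controller are not needed for good performance.

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $r$ be a norm. There is $\theta_0>0$ such that, for every integer $N\geq1$ with $Nh\le\theta_0$, some causal controller acts at most once every $N$ samples and has cost at most $J+C(Nh)^{1/4}$.*

For any fixed tolerance, this gives a duty cycle $O(h)$, which is smaller than the bound of Theorem 1 by a factor of order $\sqrt h$. The controller uses large, brief inputs, and their full cost is included.

### D. Letting the Weights Grow

One may instead fix $h$ and let $\Lambda$ grow. For a fully unstable plant, this cannot drive the duty cycle to zero.

**Theorem 5.** *Fix $h$ small enough for Lemma 1, and suppose that all eigenvalues of $A$ lie outside the closed unit disc. There is $\rho_*>0$, depending only on $A$ and the noise covariance, such that $\rho\ge\rho_*$ for all costs that satisfy Assumption 2 with any $\Lambda$.*

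## V. Applications

Assumptions 1 and 3 are in force in the first two examples.

### A. Sparse, Group-Sparse and Low-Rank Penalties

Let $q$ be a positive definite quadratic, or the elastic-net state cost $\|z\|_1+\varepsilon|z|^2$ considered in [1]. Let $r$ be a weighted $\ell_1$ norm, a sum of Euclidean norms over groups of actuators, or the nuclear norm of a matrix input. In each case, the optimal controller makes $\Theta(h^{-1/2})$ actuations per second. Faster sampling lowers its duty cycle but increases its number of actuations without bound.

### B. Elastic-Net and Saturated Control Costs

For $r(u)=\|u\|_1+\varepsilon|u|^2$ with any fixed $\varepsilon>0$, Theorem 3 gives $\rho=\Theta(1)$. Thus an arbitrarily small quadratic term changes the order of the duty cycle.

The same conclusion holds for a stable plant with an $\ell_1$ cost and a fixed amplitude limit. This is consistent with [5], [7], where bounded inputs act over intervals of positive length.

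### C. Integrators at a Fixed Sampling Period

Consider $x_{k+1}=x_k+u_k+\omega_k$ in $\mathbb R^n$ with cost $|z|^2+\lambda\|u\|$, for any norm and large $\lambda$. Put $h=\lambda^{-2/3}$, $x'=\sqrt h\,x$ and $u'=u/\sqrt h$. The plant takes the form (2) with $F=0$ and $G=I$, and the cost becomes $h^{-1}(|z'|^2+\|u'\|)$. Hence $\rho=\Theta(\lambda^{-1/3})$.

By (8), $\mathbb E|z'|^2\le C$. Also,

$$2\,\mathbb E|x'_0|\ge\mathbb E|x'_N-x'_0|\ge c\sqrt{Nh}-CNh .$$

Taking $Nh$ to be a small constant gives $\mathbb E|z'|^2\ge c$. In the original units,

$$\mathbb E|z|^2=\Theta(\rho^{-2}).$$

Resetting $z$ to zero every $N$ samples has duty cycle $\rho=1/N$ and average state cost $n(N-1)/2=\Theta(\rho^{-1})$. At equal sparsity, the norm-penalized design therefore incurs, up to constants, the *square* of the state cost of periodic resetting.

## VI. Conclusion

For the plants and costs considered here, the best duty cycle that a convex cost can produce has order $\sqrt h$. Norms attain it, while order $h$ suffices for nearly the same performance. The limitation comes from convexity, so a complete solution of the Bellman equation would not remove it. We have not determined the best constants or treated degenerate or non-Gaussian noise.

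## Appendix

### A. Proof of Lemma 1

We use the vanishing-discount method, with bounds that are uniform in $h$. For $\gamma<1$, let $V_\gamma(x)$ be the minimum of $h\,\mathbb E\sum_k\gamma^k\ell_k$ from $x_0=x$. The stage cost is nonnegative, closed and coercive in $u$, so an optimal policy exists and the discounted Bellman equation holds [15, Ch. 4]. The function $V_\gamma$ is convex and even, and hence minimal at zero. The policy $u=-Kx$ shows that it is finite and that $(1-\gamma)V_\gamma(0)\le Ch$.

*Upper bound.* Let $(x^0_k,z^0_k,u^0_k)$ be optimal from the origin, with stage costs $\ell_k^0$, and put $A_K=A-BK$. For $0<\varepsilon\le\alpha/2$, define $\theta_k=(1+\varepsilon h)^{-k}$ and

$$y_0=x,\qquad y_{k+1}=(1+\varepsilon h)A_Ky_k-\varepsilon hz_k^0+w_k .$$

Substitution shows that

$$x_k=(1-\theta_k)x_k^0+\theta_ky_k,\qquad u_k=(1-\theta_k)u_k^0-\theta_kKy_k$$

is a causal trajectory from $x$. By convexity and Assumption 2,

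$$\ell_k\le\ell_k^0-\theta_k|z_k^0|^2/(2\Lambda)+C\theta_k(1+|y_k|^2).$$

By (4),

$$\mathbb E|y_{k+1}|_*^2\le(1-\alpha h/2)\,\mathbb E|y_k|_*^2+C\varepsilon^2h\,\mathbb E|z_k^0|^2+Ch .$$

Summing with the decreasing weights $\gamma^k\theta_k$ gives

$$h\sum_k\gamma^k\theta_k\,\mathbb E|y_k|^2\le C|x|^2+C/\varepsilon+C\varepsilon^2h\sum_k\gamma^k\theta_k\,\mathbb E|z_k^0|^2 .$$

For a small fixed $\varepsilon$, the last term is absorbed by the negative term in the bound on $\ell_k$. Thus $0\le V_\gamma(x)-V_\gamma(0)\le C(1+|x|^2)$.

Along a sequence $\gamma\uparrow1$, these convex functions converge locally uniformly to some $V$, and $(1-\gamma)V_\gamma(0)$ converges to a number that we denote by $hJ$. Dominated convergence and coercivity in $u$ give (5). The minimizer is unique because $p$ is strongly convex and $B$ is injective. It is locally bounded and has a closed graph, so it is continuous.

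*Optimality.* By (5), every controller satisfies

$$h\sum_{k<L}\mathbb E\ell_k\ge LhJ+V(x_0)-\mathbb EV(x_L), \tag{19}$$

with equality for $\kappa$. Since $V\ge0$, the cost of $\kappa$ is at most $J$. For any controller of finite average cost, $\mathbb EV(x_L)\le C(1+\mathbb E\ell_{L-1})$ is bounded along a subsequence, so its cost is at least $J$. Hence $J$ is the optimal cost.

If a feedback law has an invariant distribution with cost $J$, it must attain the minimum in (5) almost surely. That distribution has a positive density, so the law equals $\kappa$ almost everywhere.

*Lower bound.* Take $L=\lceil1/h\rceil$ and use $\kappa$ from $x_0=x$. Equality in (19) gives $h\sum_{k<L}\mathbb E(|z_k|+|u_k|)\le C(1+V(x))$. For each $k<L$, the dynamics give $|x|\le C\,\mathbb E|z_k|+Ch\sum_{j<L}\mathbb E|u_j|$. Averaging over $k$ completes (6).

*Recurrence.* The transition density is positive and continuous, so the chain is irreducible and compact sets are small. Moreover, $\mathbb E_kV(x_{k+1})-V(x_k)=h(J-\ell_k)$ tends to $-\infty$ as $|x_k|\to\infty$. Foster's criterion [16, Ch. 11] gives positive Harris recurrence. ∎

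### B. Proof of Lemma 2

Let $\phi(t)=(t-v)_+^2$ and $U=\bar V(z_k)$. By (5) and convexity of $\phi$,

$$\Psi_k\ge\phi(U)+h\phi'(U)q(z_k).$$

Write $V(x_{k+1})=U+\xi$. Then $\mathbb E_k\xi=0$, and the subgradient bound on $V$ gives $\mathbb E_k\xi^2\le Ch(1+|z_k|^2)$. Since $\phi(U+t)\le\phi(U)+\phi'(U)t+t^2$,

$$\mathbb E_k\Psi_{k+1}-\Psi_k\le h\big[\phi'(U)(J-q(z_k))+C(1+|z_k|^2)\big].$$

Now $c|z_k|-C\le U\le C(1+|z_k|^2)$ and $q(z_k)\ge c|z_k|^2$, which gives (7).

For a positive Harris chain, a nonnegative function with drift at most $b-f$, where $f\geq 0$, forces the stationary mean of $f$ to be at most $b$ [16, Ch. 14]. Apply this to $\Psi$ with $v=0$, and to $V$. We obtain $\mathbb E|z_k|^3\le C$ and $\mathbb E\ell_k\le J$, and hence (8).

Finally, $V(x_k)+(N-k)hJ$ is a nonnegative supermartingale for $k<N$. The maximal inequality gives (9). ∎

### C. Proof of Lemma 6

Put $\zeta=\sum_{i=1}^{N-1}A^iw_{N-1-i}$ and $y=A^Nx_0+\zeta$. If $h\sum_{k<N}|u_k|\le\epsilon$, then $|z_{N-1}-y|\le C_T\epsilon$. Also, $\mathbb E|y|^3\le C_T$ by (8). If the conclusion fails for $(T,\epsilon)$, the subgradient bound on $q$ and Hölder's inequality give

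$$J\ge\mathbb Eq(z_{N-1})\ge\mathbb Eq(y)-C_T\epsilon^{1/3}\ge\mathbb Eq(\zeta)-C_T\epsilon^{1/3}. \tag{20}$$

The last step holds because $b\mapsto\mathbb Eq(b+\zeta)$ is convex and even.

If $F$ is not Hurwitz, then as $h\to0$,

$$\mathbb E|\zeta|^2\to\int_0^T\operatorname{tr}\big(e^{tF}e^{tF^\top}\big)\,dt\ge T .$$

A large fixed $T$ then gives $\mathbb Eq(\zeta)\ge J+1$.

If $F$ is Hurwitz, then $J_0=\mathbb Eq(\zeta+\zeta')$ for an independent Gaussian $\zeta'$ with $\mathbb E|\zeta'|^2\le Ce^{-cT}$. A large fixed $T$ then gives $\mathbb Eq(\zeta)\ge J_0-\delta/2\ge J+\delta/2$.

In both cases, (20) is impossible for a small fixed $\epsilon$. ∎

### D. Proof of Theorem 2

We count actuations by a divergence, as in the degrees-of-freedom formula for the lasso [14].

*Step 1.* We show that every smooth, compactly supported $\psi\ge0$ satisfies

$$\int\psi\,\mathbf 1_{\{\kappa\ne0\}}\,dx\le Ch\int|\nabla\psi|\,|\kappa|\,dx. \tag{21}$$

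Replace $p$ by a mollification $\tilde p$, which is smooth and strongly convex, and let $\tilde\kappa$ be the corresponding minimizer in (5). Put $f(y)=-B\tilde\kappa(A^{-1}y)$ and $z=y-f(y)$. Applying (3) to $r$ gives

$$\big(\nabla\tilde p(z)-\nabla\tilde p(z')\big)^\top\big(f(y)-f(y')\big)\ge0 .$$

Together with strong convexity, this shows that $f$ is locally Lipschitz. At a point of differentiability, let $D$ be its Jacobian and $P=\nabla^2\tilde p(z)$. The same inequality gives

$$\zeta^\top PD\zeta\ge(D\zeta)^\top P(D\zeta)\ge0\qquad\text{for all }\zeta .$$

For a norm, $\partial r((1+t)u)=\partial r(u)$ when $t>-1$. The KKT conditions then give $f(y+tf(y))=(1+t)f(y)$. So $f(y)$, if nonzero, is an eigenvector of $D$ with eigenvalue one. Computing the trace in a $P$-orthonormal basis that starts with this vector yields $\operatorname{tr}D\ge\mathbf 1_{\{f(y)\ne0\}}$.

Thus the field $-A^{-1}B\tilde\kappa(x)$ has divergence at least $\mathbf 1_{\{\tilde\kappa\ne0\}}$. Integration by parts gives (21) for $\tilde\kappa$. As the mollification shrinks, $\tilde\kappa\to\kappa$ pointwise and locally boundedly, by coercivity and uniqueness of the minimizer. Fatou's lemma and dominated convergence give (21).

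*Step 2.* Let $b(z)=\mathbb E|\kappa(z+w)|$. In (21), take $\psi(x)=\varphi(x-z)\,\vartheta((x-z)/\sqrt h)$, where $\vartheta$ is a smooth cutoff with $0\le\vartheta\le1$ and $|\nabla\vartheta|\le1$.

A fixed cutoff with $\mathbb E\vartheta(\omega)\ge1-\epsilon_0/2$ gives $a(z)-\epsilon_0/2\le C\sqrt h\,b(z)$. Hence

$$a(z)\le C\sqrt h\,b(z)\qquad\text{if }a(z)>\epsilon_0. \tag{22}$$

Letting $\vartheta\uparrow1$ instead gives, for every $z$,

$$a(z)\le C\sqrt h\;\mathbb E\big[|\kappa(z+\sqrt h\,\omega)|\,e^{|\omega|}\big]. \tag{23}$$

*Step 3.* Suppose that $z_k=z$ is quiet, and let $\omega'$ be an independent copy of $\omega$. By (15),

$$\mathbb E_kb(z_{k+1})\ge\mathbb E\Big[\mathbf 1_{\{\kappa(z+\sqrt h\omega)=0\}}\,|\kappa(z+\sqrt h\,\omega')|\,e^{g(\omega)^\top\omega'-|g(\omega)|^2/2}\Big].$$

For each $\omega'$, restrict $\omega$ to $\mathcal B_{\omega'/|\omega'|}$. The indicator equals one on a part of this ball with probability at least $\varpi/2$. By (14), the exponential there is at least $e^{|\omega'|-25}$. Hence (23) gives $a(z_k)\le C\sqrt h\,\mathbb E_kb(z_{k+1})$.

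Combining this with (22), in all cases

$$a(z_k)\le C\sqrt h\,\big(b(z_k)+\mathbb E_kb(z_{k+1})\big)+\mathbf 1_{\{|(A-I)z_k|>\sqrt h\}} .$$

Taking expectations gives $\rho\le C\sqrt h\,\mathbb E|u_k|+Ch\le C\sqrt h$. ∎

### E. Proof of Theorem 3

Since $r$ is finite near zero, its directional derivative $r'(0;\cdot)$ is continuous. Consider the subsets of the unit sphere

$$\{y:\ r(jy)/j-r'(0;y)>1/j\},\qquad j=1,2,\dots$$

They are open and increasing. They cover the sphere because $r$ is linear on no ray. By compactness, one of them is the whole sphere. For that $j$,

$$(\eta-\eta_0)^\top u\ge|u|/j\qquad\text{if }|u|\ge j,\ \eta\in\partial r(u),\ \eta_0\in\partial r(0).$$

Start a run whenever none is in progress, $|u_k|\ge j$ and $\Psi_k=0$. End it at the next time the controller rests. Then $\mathbb E\chi_k\le\rho$. By (10) and $|Bu|\le Ch|u|$, every completed run has $s_i\ge c_r$. Lemma 3 therefore gives

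$$\mathbb E\,\#\{i:\tau_i\le L\}\le C_r\big(hL\rho+\sqrt L\big).$$

On $\mathcal G_t$, at least one of the following holds:

- the window contains at least $\epsilon/(jh)$ actuations;
- $\chi_t=1$;
- a run ends in the window.

Indeed, if the first fails, then some input in the window has magnitude at least $j$, and its time lies in a run. By Markov's inequality, the first event has probability at most $N\rho jh/\epsilon$. Averaging over $t$ and using (16) gives

$$\epsilon/2\le Nh\,j\rho/\epsilon+\rho+C_rNh\,\rho\le C_r\,\rho .\qquad∎$$

### F. Proof of Theorem 4

Put $\theta=Nh$. The new controller recovers the past noise from its own states $\tilde x_k$ and inputs $\tilde u_k$. It uses this noise to simulate a stationary copy $(x_k,u_k)$ of the optimal loop. Let $\Delta_k=\tilde x_k-x_k$.

In each block of $N$ samples starting at a time $t$, the controller rests until the last sample and then applies

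$$\tilde u_{t+N-1}=\sum_{l<N}u_{t+l}-NK\Delta_t .$$

For $i\le N$, let

$$S_i=\sum_{l<i}Bu_{t+l}=x_{t+i}-x_t-\sum_{l<i}\big((A-I)x_{t+l}+w_{t+l}\big).$$

By (8), the first expression gives $\|S_i\|_{L^1}\le C\theta$ and the second gives $\|S_i\|_{L^3}\le C$. Interpolation gives $\|S_i\|_{L^2}\le C\theta^{1/4}$. Summation by parts gives

$$\sum_{l<i}A^{i-1-l}Bu_{t+l}=S_i+S_i',\qquad S'_i:=\sum_{l=1}^{i-1}(A-I)A^{i-1-l}S_l,$$

and $\|S'_i\|_{L^2}\le C\theta^{5/4}$. Consequently,

$$\Delta_{t+i}=A^i\Delta_t-S_i-S_i'\quad(i<N),\qquad\Delta_{t+N}=(A^N-NBK)\Delta_t-S'_N .$$

We have $A^N-NBK=I+\theta(F_h-G_hK)+O(\theta^2)$. By (4), this matrix contracts $|\cdot|_*$ by a factor $1-\alpha\theta/2$ when $\theta_0$ is small. Hence $\limsup_k\|\Delta_k\|_{L^2}\le C\theta^{1/4}$.

Since $\tilde z_k-z_k=\Delta_{k+1}$, the average state cost increases by at most $C\theta^{1/4}$. By the triangle inequality, the control cost of a block increases by at most $Nr(K\Delta_t)\le CN|\Delta_t|$. This proves the claim. ∎

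### G. Proof of Theorem 5

In this proof, constants depend only on $A$ and the noise covariance. Let $N$ be large, put $M=N+n$, and let $t_0=\sqrt{10Mnh}$, so that $M\,\mathbb P(|w|>t_0)\le1/10$.

Suppose that $\rho\le1/(10M)$. Then there is a state $x_0$ from which the controller rests at times $0,\dots,M-1$ with probability at least $9/10$. Start the loop there.

Equation (5) at the origin gives $hJ=\bar V(0)$. Therefore

$$V(x_k)=h\ell_k+\mathbb E_k[V(z_k+w_k)-V(w_k)].$$

Convexity and evenness give $V(z+w)+V(z-w)\ge2V(w)$. So the last expectation is nonnegative over any symmetric set of noise values. In particular, $V(x_k)\ge hq(z_k)$. Also, with $\Omega=\max_{|w|\le t_0}V(w)$,

$$\mathbb E_k\big[V(x_{k+1})\mathbf 1_{\{|w_k|\le t_0\}}\big]\le V(x_k)+\Omega .$$

It follows that, for $j\le M$,

$$\mathbb E\big[V(x_j);\ |w_0|,\dots,|w_{M-1}|\le t_0\big]\le b:=V(x_0)+M\Omega .$$

We have $b>0$. Otherwise $V(x_1)=0$ and $u_1=0$ with positive probability, which would force the null event $Ax_1=0$.

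By Markov's inequality, the symmetric convex set $\mathcal S=\{V\le10b\}$ has probability at least $7/10$ under the Gaussian law of the uncontrolled state at each time $1\le j\le M$. That law has mean $A^jx_0$ and covariance $\Gamma_j\succeq hA^{j-1}(A^{j-1})^\top$. A standard normal variable lies below $1/2$ with probability less than $7/10$. Hence, by separation, $\mathcal S$ contains $A^jx_0+\Gamma_j^{1/2}y$ for all $|y|\le1/2$.

By symmetry, $\mathcal S$ then contains a centered ball of radius $c\nu^N$, where $\nu>1$ is chosen so that $\|A^{-N}\|\le C\nu^{-N}$. For large $N$, convexity gives $\Omega\le Ct_0\nu^{-N}b$.

By the Cayley–Hamilton theorem and equivalence of norms, $A^{-N}=\sum_{i<n}c_iA^i$ with $\sum_i|c_i|\le C\nu^{-N}$. Thus $x_0=\sum_ic_iA^{N+i}x_0$, and so $V(x_0)\le C\nu^{-N}b$.

Adding the two bounds gives $b\le C(1+Mt_0)\nu^{-N}b$. This is false once $N$ is large, with a threshold independent of the costs. We may therefore take $\rho_*=1/(10M)$ for such an $N$. ∎
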